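# The Optimal Error of Uniform Filter Banks with Many Channels and Specified Composite Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the error exponent of the optimal complex uniform FIR filter bank with flat composite response, when the roll-off is fixed and both the number of channels $N$ and the number of taps per channel tend to infinity. The result covers filters of odd length and every $L_q$ criterion, $1\le q\le\infty$, including min–max and WMMSE.**

For the min–max criterion there are three regimes, according to the ratio of $\ln N$ to the number of taps per channel. In the first, the exponent follows an explicit curve given by Schwarz–Christoffel integrals. In the second, the error is $N^{-1+o(1)}$. In the third, flatness does not affect the exponent. The same curve gives the exponent when an exponentially small composite ripple is tolerated.

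Dembo and Malah expected their approximate optimal window to come within a factor of two of the optimum. When $\ln N$ is proportional to the number of taps per channel, we show that it loses a factor $N^{\theta+o(1)}$ with $0<\theta\le 1/2$. The bound $1/2$ is the best possible.

## I. Introduction

A uniform filter bank is usually built from frequency translates of one low-pass prototype, since the FFT then makes a large number of channels affordable. It is often also required that the channel responses add up to one. The prototype is then an $N$th band, or Nyquist, filter. This paper asks how much attenuation that requirement costs.

Dembo and Malah [1] proved that, for complex uniform specifications, some optimal bank consists of translates of a prototype. The min–max prototype can be computed by linear programming [2]. For long filters they proposed a cheaper design, the approximate optimal window (AOW), and expected its error to be at most twice the minimum. In their 16-channel example with a heavily weighted stopband, it was clearly better than the method of Mintzer [3], which resets every $N$th tap of an unconstrained design. Ripple in the composite response corresponds to intersymbol interference, which has been traded against attenuation numerically, e.g., in [4].

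Without a composite response specification, the asymptotic theory is well developed. The exponent of an optimal low-pass filter is the critical value of a Green function [5], [6]. Eremenko and Yuditskii gave sharp asymptotics for approximating a step by polynomials and entire functions [7], [8]. Using their work, Chen and Zhang [9] recently obtained the exponent for two symmetric transition bands on the line. These results do not impose the Nyquist constraint. We know of no published result that determines how the constrained exponent varies as the number of channels grows with the filter length.

Section II states the main theorems. They show how the exponent passes from the single-transition value of [7] to the unconstrained value of [9]. Section III gives the lower bound on the error, which rests on a maximum principle for two coupled subharmonic functions. Section IV constructs banks that attain it. Section V determines the loss of the AOW, and Section VI concludes. All proofs are in the Appendix.

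## II. The Optimal Error Exponent

### A. The Design Problem

A) We scale frequency by $x=2Nf$, so that the channels are centered at the even integers. The prototype and its normalized length are

$$H(x)=\sum_{k=-L}^{L}a_ke^{-i\pi kx/N},\qquad T\triangleq \pi L/N. \tag{1}$$

Thus $H$ has period $2N$ and exponential type at most $T$. Throughout, $z=x+iy$.

B) The roll-off $\beta\in(0,1)$ is fixed. The passband and stopband together form the set $B\triangleq\{x:\ ||x|-1|\ge\beta\}$. The desired response $D$ is the indicator of $[-1,1]$. For a fixed $q\in[1,\infty]$, the error $\delta$ is the $L_q(dx)$ norm of $H-D$ on $B\cap[-N,N]$. The min–max criterion is $q=\infty$. The weighted minimum mean square error (WMMSE) criterion is $q=2$, and then $\delta^2$ is twice the overall squared error of [1, (11a)].

C) The composite response is $H_c(x)\triangleq\sum_{m=0}^{N-1}H(x+2m)$. Let $\delta(\eta)$ be the least error subject to $\max|1-H_c|\le\eta$. By [1, Theorems 1 and 2], a bank of $N$ unrelated filters cannot do better. By convexity, $H$ may be taken real and even.

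D) We consider sequences of problems for which

$$N\to\infty,\qquad T\to\infty,\qquad \Big(1-\frac1q\Big)\frac{\ln N}{T}\to\kappa\in[0,\infty]. \tag{2}$$

### B. The Exponent Curve

The unconstrained exponent of [9] is

$$\gamma_\infty\triangleq\int_c^{1+\beta}\frac{(x^2-c^2)\,dx}{\sqrt{(x^2-(1-\beta)^2)((1+\beta)^2-x^2)}}, \tag{3}$$

where $c>0$ makes the same integral over $(1-\beta,1+\beta)$ vanish. It is the maximum on the real axis of the Martin function $U_\infty$ of $\mathbb C\setminus B$. This function is continuous, harmonic off $B$, zero on $B$, and equal to $|y|+O(1)$.

For $0<\sigma\le1$, let $K,E$ be the complete elliptic integrals of modulus $\sqrt{1-\sigma}$, and put

$$Z(t)\triangleq\frac1\pi\int_0^t\frac{(K\tau-E)\,d\tau}{\sqrt{\tau(\tau-\sigma)(\tau-1)}}. \tag{4}$$

Square roots are positive for large real arguments and are continued through the upper half-plane. The function $Z$ maps that half-plane conformally onto the first quadrant minus a vertical slit from $1$ to $1+ih$. The points $\sigma$, $E/K$ and $1$ go to the left foot, the tip and the right foot of the slit. (The equality $Z(\sigma)=1$ is Legendre's relation.) For $\sigma=1$ we have $Z=\sqrt t$ and $h=0$.

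Define $t_-\in(0,\sigma)$ and $t_+>1$ by $Z(t_\pm)=1\pm\beta$. Let

$$\rho(t)\triangleq\sqrt{\frac{(t-b)(t-1)}{(t-t_-)(t-t_+)}},\qquad\text{where } b \text{ satisfies}\quad\int_{-\infty}^0(\rho-1)\,|dZ|=0. \tag{5}$$

Finally, set

$$\kappa_\sigma\triangleq\int_{t_-}^b|\rho|\,dZ,\qquad \gamma_\sigma\triangleq\int_1^{t_+}|\rho|\,dZ,\qquad\lambda_\sigma\triangleq\gamma_\sigma-\kappa_\sigma,\qquad\gamma_*\triangleq\gamma_1, \tag{6}$$

and $(\kappa_0,\gamma_0,\lambda_0)\triangleq(0,\beta,\beta)$.

*Lemma 1:*

a) Condition (5) has a unique solution $b\in(t_-,\sigma)$. The quantities (6) are continuous in $\sigma\in[0,1]$. For $\sigma>0$, $\kappa_\sigma>0$ and $\gamma_\sigma>\beta$. Also $\lambda_\sigma>0$ for $\sigma<1$, and $\lambda_1=0$.

b) As $\sigma\to0$, $\ \gamma_\sigma-\beta\sim 2\kappa_\sigma^3/(3\pi)$.

c) $\beta<\gamma_*<\gamma_\infty\le2\beta$, and $\gamma_\infty\to2$ as $\beta\to1$.

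### C. Main Results

*Theorem 1:* The points $(\kappa_\sigma,\gamma_\sigma)$, $0\le\sigma\le1$, form the graph of a continuous nondecreasing function $\Gamma$ on $[0,\gamma_*]$. Extend it by $\Gamma(\kappa)=\min\{\kappa,\gamma_\infty\}$ for $\kappa\ge\gamma_*$. Under (2), the optimal bank with flat composite response has error

$$\delta(0)=\exp\{-\Gamma(\kappa)T+o(T)\}. \tag{7}$$

*Theorem 2:* The points $(\lambda_\sigma,\gamma_\sigma)$ form the graph of a continuous nonincreasing function $\Gamma_c$ on $[0,\beta]$. Extend it by $\Gamma_c(\lambda)=\beta$ for $\lambda\ge\beta$. If (2) holds and $T^{-1}\ln(1/\eta)\to\lambda\in(0,\infty]$, then

$$\delta(\eta)=\exp\{-\max[\Gamma(\kappa),\Gamma_c(\lambda)]\,T+o(T)\}. \tag{8}$$

*Remarks:*

1) For $\gamma_*\le\kappa\le\gamma_\infty$, the min–max error is $N^{-1+o(1)}$ and the WMMSE error is $N^{-1/2+o(1)}$. By Lemma 1c), this range has positive length. Within it, lengthening the filter by a constant factor does not change the attenuation to first order.

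2) For small $\kappa$, $\Gamma(\kappa)=\beta+(2/(3\pi)+o(1))\kappa^3$. The coefficient does not depend on the roll-off.

3) Fixed positive passband and stopband weights change $\delta$ by bounded factors, so they do not affect (7) or (8).

4) The range of exponents is narrow for small roll-off. By [9, Table 1], $\gamma_\infty\approx0.518$ for $\beta=0.5$, and $\gamma_\infty\approx1.068$ for $\beta=0.9$.

## III. The Lower Bound

The distant channels together can contribute about $N^{1-1/q}\delta$ to the composite response. Hence the nearby channels need only be flat to that accuracy. This leads to a problem in which $N$ no longer appears.

*Definition:* A *local family* is a sequence of real even entire functions $F$, indexed by $T\to\infty$, of exponential type at most $T+o(T)$ and with $\sup_{\mathbb R}(1+x^2)|F|\le e^{O(T)}$. Its composite response is $F_c(x)\triangleq\sum_{m\in\mathbb Z}F(x+2m)$.

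*Proposition 1:* Let a local family satisfy $\int_B|F-D|\le e^{-aT+o(T)}$ with $a>0$.

a) If $0<\sigma<1$ and $\int_0^2|1-F_c|\le e^{-\lambda_\sigma T+o(T)}$, then $a\le\gamma_\sigma$.

b) In every case, $a\le\gamma_\infty$.

The proof uses the derivative $V$ of the one-sided sum $\sum_{m\ge0}F(z+1+2m)$. It satisfies

$$V(z)-V(-z)=Q(z), \tag{9}$$

where $Q(z)=F_c'(z+1)$ has period 2. We compare $T^{-1}\ln|V|$ and $T^{-1}\ln|Q|$ with two explicit functions.

Regard $\rho$ as a function of $z=Z(t)$ on the slit quadrant, and put

$$G(z)\triangleq z-\int_z^\infty(\rho-1)\,dz,\qquad U\triangleq\operatorname{Im}G.$$

Define

$$v(z)\triangleq U(1+|x|+i|y|),\qquad p(z)\triangleq U(1-|x|+i|y|)\quad(|x|\le1 \text{ for } p), \tag{10}$$

and extend $p$ with period 2. Here $v$ uses the right side of the slit and $p$ the left side. Let $v_0\triangleq|\operatorname{Im}\sqrt{z^2-\beta^2}|$ and $b'\triangleq1-Z(b)$.

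*Lemma 2:* Let $0<\sigma<1$. The functions $v,p$ are continuous and equal to $|y|+O(1)$. Moreover:

a) $v$ is harmonic off the real rays $|x|\ge\beta$, where it vanishes, and off the vertical rays $\{x=0,|y|\ge h\}$. On $[-\beta,\beta]$, $v\le v(0)=\gamma_\sigma$.

b) $p$ is harmonic off the rays $\{x\in2\mathbb Z,|y|\ge h\}$ and the real set $\Sigma\triangleq([-b',b']\cup[\beta,2-\beta])+2\mathbb Z$. It equals $\kappa_\sigma$ on $[-b',b']$, vanishes on $[\beta,2-\beta]$, and is at most $\kappa_\sigma$ on $\mathbb R$.

c) $v(iy)>p(iy)$ for $|y|<h$.

d) Near $iy$, $y>h$, the functions $u(z)\triangleq U(1+z)$ and $u^*(z)\triangleq u(-\bar z)$ are harmonic. There $v=\min(u,u^*)$ and $p=\max(u,u^*)$, with $u<u^*$ for $x>0$.

e) The measures $d\nu_1\triangleq\pi^{-1}\partial_yp(x+i0)\,dx$ on $(0,1)$ and $d\nu_2\triangleq\pi^{-1}\partial_y(v-v_0)(x+i0)\,dx$ on $(\beta,\infty)$ are nonnegative and nonzero. Their masses satisfy $|\nu_1|+|\nu_2|=1/\pi$.

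In the limit, (9) says that the largest of three subharmonic functions is attained at least twice. This use of a linear identity is familiar from the work of Eremenko and Sodin [10]. The next lemma is the key to both the lower bound and the construction. The Riesz measure of a function is its Laplacian divided by $2\pi$.

*Lemma 3:* Let $0<\sigma<1$. Let $r,s$ be subharmonic in $\mathbb C$ (or identically $-\infty$), invariant under conjugation, and bounded above by $|y|+O(1)$. Let $s$ be even and 2-periodic. Suppose that each of $r(z),r(-z),s(z)$ is everywhere at most the larger of the other two.

a) If $r<0$ on $[\beta,\infty)$ and $s\le p$ on $\Sigma$, then $r<v$ on $[0,\beta)$.

b) Suppose that $s\not\equiv-\infty$, that the Riesz measure of $r$ dominates that of $v$ on $[\beta,\infty)$, and that the Riesz measure of $s$ dominates that of $p$ on $\Sigma$. Then, for a finite constant $M$, $r=v+M$ for $x\ge0$ and $s\le p+M$.

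## IV. Designs That Attain the Bound

Fix $0<\sigma<1$, and let $A(z)\triangleq\cos(T\sqrt{z^2-\beta^2})$ be the van der Maas function [11]. The design requires one homogeneous linear system.

a) For $l=1,2$, let $n_l\triangleq\lfloor T|\nu_l|\rfloor-1$. Choose nodes $x_{l,k}$ with $\nu_l((0,x_{l,k}])=k/T$, for $k=1,\dots,n_l$.

b) For a real polynomial $\Pi$ of degree at most $n_1+n_2$, put $Q(z)\triangleq\sin(\pi z)\,\Pi(\cos\pi z)$ and, for $\operatorname{Re}z\ne0$,

$$Y(z)\triangleq\frac1{2\pi}\int_{-\infty}^\infty\frac{Q(i\tau)}{A(i\tau)}\frac{d\tau}{z-i\tau}=-\frac1\pi\int_0^\infty\frac{\tau\sinh(\pi\tau)\,\Pi(\cosh\pi\tau)}{A(i\tau)(z^2+\tau^2)}\,d\tau. \tag{11}$$

Choose $\Pi\ne0$ so that $Q(x_{1,k})=0$ and $Y(x_{2,k})=0$ at all the nodes. These are $n_1+n_2$ equations in $n_1+n_2+1$ unknowns.

c) Let $V\triangleq AY$ for $x>0$ and $V\triangleq AY+Q$ for $x<0$. By the Plemelj formula, $V$ is entire. Since $Y$ is even, $V$ satisfies (9). Put

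$$F_0(x)\triangleq\int_{x-1}^{x+1}V,\qquad F\triangleq\chi F_0/F_0(0), \tag{12}$$

where $\chi$ is the cutoff function of type $o(T)$ defined in the Appendix.

Step b) is analogous to mixed-type Hermite–Padé interpolation for Nikishin systems [12], [13], and we borrow the zero-counting argument of that theory.

*Proposition 2:* Every sequence $T\to\infty$ has a subsequence along which there is a local family with

$$\sup_B(1+x^2)|F-D|\le e^{-aT+o(T)},\qquad\sup_{\mathbb R}|1-F_c|\le e^{-\lambda T+o(T)}, \tag{13}$$

in each of the following cases:

a) $(a,\lambda)=(\gamma_\sigma,\lambda_\sigma)$ with $0<\sigma<1$, where $F$ is given by (12);

b) $(a,\lambda)=(\gamma_\infty,0)$.

A prototype with exactly flat composite response is then

$$H(x)=\sum_{m\in\mathbb Z}F(x+2Nm)+\frac{1-F_c(x)}N. \tag{14}$$

The last term sets $a_0=1/N$ and $a_{mN}=0$ for $m\ne0$, which is the resetting step of [3]. For $\kappa\ge\gamma_*$, applying it to the unconstrained design of case b) gives the optimal exponent. For $0<\kappa<\gamma_*$, we apply it to case a) with $\kappa_\sigma=\kappa$.

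## V. The Loss of the Approximate Optimal Window

For a real even window with $w_0=1$, let

$$W(x)\triangleq\frac1{2N}\sum_{|k|\le L}w_ke^{-i\pi kx/N},\qquad J_w(x)\triangleq\int_x^NW.$$

The window method gives the prototype $H(x)=J_w(x-1)-J_w(x+1)$. For $N\ge3$ and unit weights on $B$, the definition [1, (22)] makes the AOW the minimizer of $\hat\delta_w\triangleq\max_{[\beta,N]}|J_w|$. Let $\delta_{\rm AOW}$ be the min–max error of its prototype.

*Theorem 3:* Let $q=\infty$ and assume (2). Then $\delta_{\rm AOW}=e^{-\beta T+o(T)}$. If $0<\kappa<\infty$, then

$$\frac{\delta_{\rm AOW}}{\delta(0)}=N^{\theta+o(1)},\qquad\theta=\frac{\Gamma(\kappa)-\beta}{\kappa}\in\Big(0,\frac12\Big]. \tag{15}$$

The supremum of $\theta$ over $\beta$ and $\kappa$ is $1/2$.

Thus, for every roll-off, no constant can replace the factor of two expected in [1]. The AOW makes even the nearby channels sum to one with high accuracy, whereas the optimal bank lets the distant channels supply part of the sum.

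## VI. Conclusions

For fixed roll-off, as the number of channels and the number of taps per channel grow, we have found the exact error exponent of the optimal complex uniform bank. The composite response may be flat or have an exponentially small tolerance. One family of conformal maps describes both the benefit of additional channels and the benefit of a tolerance.

The results concern exponents, and we have not estimated the terms $o(T)$. In particular, they do not decide whether the AOW is within a constant factor of the optimum when $\kappa=0$. Theorem 2 does not cover tolerances that decay more slowly than exponentially.

## Appendix

We use the extended maximum principle for subharmonic functions bounded above, and the facts that points are removable for such functions and that a segment is not thin at any of its points [14]. The letter $C$ denotes constants independent of $T$ and $N$.

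***Proof of Lemmas 1 and 2:***

*Step 1: Boundary behavior.* At first let $b\in[t_-,\sigma]$ be arbitrary. We have $U_x=\operatorname{Im}\rho$ and $U_y=\operatorname{Re}\rho$. The bounded harmonic function $\vartheta\triangleq\arg\rho$ equals $\pi/2$ for $t\in(t_-,b)$, equals $-\pi/2$ for $t\in(1,t_+)$, and vanishes on the rest of the boundary.

Hence $U$ is constant on each of $[0,1-\beta]$, $[Z(b),1]$ and $[1+\beta,\infty)$. It increases on $[1-\beta,Z(b)]$ and decreases on $[1,1+\beta]$. Its normal derivative vanishes on these last two intervals, on both sides of the slit, and on the imaginary axis.

Since $\rho=1+O(|z|^{-2})$, we have $G=z+O(1/|z|)$, and $U=0$ on $[1+\beta,\infty)$. Let $\rho_{\rm L}(y),\rho_{\rm R}(y)>0$ be the values of $\rho$ on the left and right sides of the slit. Integrating along the two parts of the boundary gives

$$U(0)=-\int_0^\infty(\rho(iy)-1)\,dy=\gamma_\sigma-\kappa_\sigma-\int_0^h(\rho_{\rm L}-\rho_{\rm R})\,dy. \tag{16}$$

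*Step 2: Two inequalities.* On the upper half-plane minus the slit, let $\vartheta_0$ be the bounded harmonic function with boundary values $\pi/2$ on $(1-\beta,1)$, $-\pi/2$ on $(1,1+\beta)$, and zero elsewhere. It is odd under $z\mapsto2-\bar z$ and positive for $x<1$.

On the boundary of the slit quadrant $\vartheta\le\vartheta_0$, strictly so on the imaginary axis. Therefore $\vartheta<\vartheta_0$ inside. Since $\vartheta_0=0$ on $x=1$,

$$U_x(1+iy)<0\qquad(y>h). \tag{17}$$

It also follows that the analytic function $\ell(z)\triangleq\log\rho(z)-\overline{\log\rho(2-\bar z)}$ has bounded negative imaginary part in the half-strip $0<x<1$, $y>0$. It is real on the slit and tends to zero at $1+ih$. By reflection, it is strictly decreasing along any positively oriented boundary arc on which it is real. Hence

$$\rho_{\rm L}(y)>\rho_{\rm R}(y)\qquad(0<y<h). \tag{18}$$

*Step 3: The choice of $b$.* The integral in (5) is strictly increasing in $b$. It is negative for $b=t_-$, since then $\rho<1$ for $t<0$.

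For $b=\sigma$, the function $\ell$ is also real on the base of the half-strip, so it is positive there. (This holds for $\sigma=1$ too. Then $\rho$ has a simple zero at $z=1$, so that $\operatorname{Re}\ell\to0$ there.) Thus $|\rho(1-x)|>|\rho(1+x)|$ for $0<x<\beta$, and $\kappa_\sigma>\gamma_\sigma$. By (16) and (18), the integral in (5) is positive.

So $b$ exists and is unique. By dominated convergence, $b$ and the quantities (6) are continuous on $(0,1]$. For this $b$ we have $U(0)=0$, and (16) gives $\lambda_\sigma=\int_0^h(\rho_{\rm L}-\rho_{\rm R})\,dy$. This is positive for $\sigma<1$ and zero for $\sigma=1$.

*Step 4: Lemma 2.* Parts a) and b) follow from Step 1 by reflection. Part c) follows from $v(iy)-p(iy)=\int_{|y|}^h(\rho_{\rm L}-\rho_{\rm R})$, and part d) from (17).

By (17), for every $\sigma>0$ the bounded function $v-v_0$ is superharmonic, and not harmonic, off the real rays $|x|\ge\beta$. It vanishes on these rays, so it is positive elsewhere. This gives $\gamma_\sigma>\beta$ and, by Hopf's lemma, the positivity of $\nu_2$. The measure $\nu_1$ has density $\rho/\pi>0$ on the interior of $\Sigma\cap(0,1)$, and zero density off $\Sigma$.

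Following $\operatorname{Re}G$ along the boundary from $0$ to $1+X$ gives

$$\pi|\nu_1|+\int_\beta^X\partial_yv\,dx=1+X+o(1).$$

Since $\int_\beta^X\partial_yv_0\,dx=\sqrt{X^2-\beta^2}$, part e) follows.

*Step 5: The limit $\sigma\to0$.* Here $K\to\infty$, $E\to1$ and $\sigma=O(e^{-2K})$. Put $t=1+\xi^2$ and $t_+=1+\xi_+^2$. Up to factors $1+O(\sigma)$,

$$dZ=\frac2\pi\Big(K-\frac E{1+\xi^2}\Big)d\xi,\qquad|\rho|=\frac{\xi}{\sqrt{\xi_+^2-\xi^2}}.$$

Thus $\xi_+\sim\pi\beta/(2K)$ and, with errors $O(\xi_+^5)$,

$$\beta=\frac2\pi\Big[(K-E)\xi_++\frac E3\xi_+^3\Big],\qquad\gamma_\sigma=\frac2\pi\Big[(K-E)\xi_++\frac{2E}3\xi_+^3\Big].$$

So $\gamma_\sigma-\beta\sim2\xi_+^3/(3\pi)$. It remains to show that $\kappa_\sigma\sim\xi_+$.

For $t=-\tau<0$, write $\rho=\rho_1\rho_2$, where

$$\rho_1^2=\frac{b+\tau}{t_-+\tau},\qquad\rho_2^2=\frac{1+\tau}{t_++\tau},\qquad |dZ|=\frac{(E+K\tau)\,d\tau}{\pi\sqrt{\tau(\tau+\sigma)(\tau+1)}}.$$

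We have $\int|dZ|/(1+\tau)\sim4K/\pi$. Hence (5) gives

$$\int(\rho_1-1)\rho_2\,|dZ|=\int(1-\rho_2)\,|dZ|\sim 2K\xi_+^2/\pi\sim\beta\xi_+. \tag{19}$$

On $(0,\sigma)$ we have $dZ\sim dt/(\pi\sqrt{t(\sigma-t)})$ uniformly, so $t_-/\sigma\to\alpha\triangleq\cos^2(\pi\beta/2)$. Rescale $\tau$ by $\sigma$. Fatou's lemma and (19) show that $\Delta\triangleq(b-t_-)/\sigma\to0$. The left side of (19) is then asymptotic to

$$\frac\Delta{2\pi}\int_0^\infty\frac{d\tau}{(\alpha+\tau)\sqrt{\tau(\tau+1)}}=\frac{\beta\Delta}{2\sqrt{\alpha(1-\alpha)}},$$

since the term $K\tau$ contributes only $O(\Delta\sigma K^2)$. Directly from (6), $\kappa_\sigma\sim\Delta/(2\sqrt{\alpha(1-\alpha)})$. Hence $\kappa_\sigma\sim\xi_+$. This proves Lemma 1b) and continuity at $\sigma=0$.

*Step 6: Lemma 1c).* For $\sigma=1$, the reflection of $U$ in both axes is subharmonic, zero on $B$, and equal to $|y|+O(1)$. It is not harmonic across $[Z(b),1]$. Therefore $\gamma_*=U(1)<U_\infty(1)\le\gamma_\infty$.

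Next put $d=1-\beta$, $l=2\beta$ and $\xi=x-d$. The measure multiplying $x^2-c^2$ in (3) is invariant under $x\mapsto d(d+l)/x$. As $c^2$ is the mean of $x^2$, the arithmetic–geometric mean inequality gives $c^2\ge d(d+l)$. Hence, for $c\le x\le d+l$,

$$0\le\frac{x^2-c^2}{x^2-d^2}\le1-\frac{dl}{\xi(\xi+2d)}\le\frac{\xi(l+\xi+2d)}{(l+\xi)(\xi+2d)}\le1.$$

The integrand in (3) is the first of these fractions times $[\xi(\xi+2d)/((l-\xi)(l+\xi+2d))]^{1/2}$. Bounding the first fraction by the square root of the last, we see that the integrand is at most $\xi/\sqrt{l^2-\xi^2}$. So $\gamma_\infty\le2\beta$.

Finally, $U_\infty\ge|\operatorname{Im}\sqrt{z^2-(1+\beta)^2}|-2\omega$, where $\omega$ is the harmonic measure of $[-d,d]$ in $\mathbb C\setminus B$. At each fixed $x\in(0,2)$, $\omega\to0$ as $\beta\to1$. Taking $x$ small gives $\gamma_\infty\to2$. ■

***Proof of Lemma 3:*** Put

$$\varphi(z)\triangleq r(|x|+iy)-v(z),\qquad\psi\triangleq s-p,\qquad\Phi\triangleq\max(\varphi,\psi),\qquad M\triangleq\sup\Phi<\infty.$$

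Write $r^*(z)=r(-z)=r(-\bar z)$. By hypothesis, any two of $r,r^*,s$ have the same maximum. With Lemma 2c) and 2d), this gives

$$\Phi=\max(r-v,\ \psi)\qquad\text{near }iy,\ |y|<h, \tag{20a}$$

$$\Phi=\max(r-u,\ r^*-u^*)\qquad\text{near }iy,\ y>h. \tag{20b}$$

For (20a), note that $s-v\le\psi$, so $r$ and $r^*$ are interchangeable. For (20b) with $x\ge0$, note that $\Phi=\max(r-u,s-u^*)$ and $r-u^*\le r-u$, so $s$ and $r^*$ are interchangeable. The case $x\le0$ follows by symmetry.

In case a), suppose that $M>0$ and fix $m\in(0,M)$. In case b), fix any $m<M$. Replace $\varphi,\psi,\Phi$ by their maxima with $m$. Then $\varphi$ is subharmonic for $x>0$, and $\psi$ is subharmonic off the vertical rays of Lemma 2b). In case a) this holds because they are constant near $[\beta,\infty)$ and $\Sigma$, respectively. In case b) it holds by the domination of Riesz measures.

By (20), $\Phi$ is subharmonic in the strip $|x|<2$, except possibly at $\pm ih$. These points are removable. The value of $\Phi$ at each equals its upper limit there, because the imaginary axis is not thin. So $\Phi$ is subharmonic in the whole strip.

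We next show that $M$ is attained. Fix $X>h$, and let $M_X$ be the larger of $\max_{|z|\le X}\varphi$ and $\max_{|y|\le X}\psi$. For $\epsilon>0$, consider

$$\varphi-\epsilon\ln(|z|/X)\ \text{ on }\{x\ge0,\ |z|\ge X\},\qquad\psi-\epsilon\ln(y/X)\ \text{ on }\{0\le x\le2,\ y\ge X\}.$$

Both functions are subharmonic in the interiors of their domains and tend to $-\infty$ at infinity. Suppose their joint maximum $M'$ exceeds $M_X$. By the maximum principle and symmetry, it is attained at some $iy_0$ with $y_0>X$.

Since $y\le|z|$, the subharmonic function $\Phi-\epsilon\ln(|z|/X)$ is at most $M'$ near $iy_0$, with equality at $iy_0$. It is therefore constant near that point. The set of such $y_0$ is thus open and closed in $(X,\infty)$, which contradicts the decay at infinity. Letting $\epsilon\to0$ gives $M=M_X$.

By the strong maximum principle for $\varphi$ or $\psi$, and upper semicontinuity, $\Phi$ attains $M$ on the imaginary axis. Hence $\Phi\equiv M$ in the strip.

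In case b), (20b) now shows that $r-u\le M$ near the upper ray, with equality on it. So $r-u\equiv M$ near that ray, and then $\varphi\equiv M$. This proves b).

In case a), $\Phi(1)=m<M$, a contradiction. Thus $M\le0$ for the original functions. Suppose that $r=v$ at a point of $[0,\beta)$. Near that point $r-v$ is subharmonic and nonpositive; at the origin we use (20a). So it vanishes nearby, and hence throughout $\{x>0\}\setminus[\beta,\infty)$. Upper semicontinuity gives $r\ge0$ on $[\beta,\infty)$, contrary to hypothesis. ■

***Logarithmic limits:*** Let entire functions $f$ satisfy $|f(z)|\le e^{CT+(T+o(T))|y|}$. By [15, Theorem 4.1.9], along a subsequence $T^{-1}\ln|f|$ converges either in $L^1_{\rm loc}$ to a subharmonic function $g\le|y|+C$, or locally uniformly to $g\equiv-\infty$. Moreover, $\limsup T^{-1}\ln\max|f|\le\max g$ on every compact set. We call $g$ the *logarithmic limit* of $f$. We need four consequences.

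- If $g\not\equiv-\infty$, the zero-counting measures, divided by $T$, converge to the Riesz measure of $g$.
- By Cauchy's estimate, a logarithmic limit of $f'$ is at most $g$.
- If three functions sum to zero, each limit is at most the larger of the other two. This holds almost everywhere, and hence everywhere.
- For every compact real interval $I$ of positive length,

$$\lim T^{-1}\ln\int_I|f|=\lim T^{-1}\ln\max_I|f|=\max_Ig. \tag{21}$$

To see (21), suppose that $\int_I|f|\le e^{c_0T}$ along a subsequence. Let $\omega(z)$ be the harmonic measure of $I$ in the half-plane containing $z$. The Poisson estimate and Jensen's inequality give $g\le|y|+c_0\omega+C(1-\omega)$ off the real axis. The submean inequality gives $g\le c_0$ in the interior of $I$, and nonthinness extends this to the endpoints.

***The cutoff:*** Call a quantity *negligible* if it is $O(e^{-CT})$ for every $C$. Let $R\le T$ be integers tending to infinity. Let $\chi$ be the convolution of the indicator of $[-R/2,R/2]$ with the probability density proportional to

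$$\Big[\frac{\sin(x/\sqrt R)}{x/\sqrt R}\Big]^{2\lfloor T\rfloor}.$$

This density is at most $C\sqrt T(\sqrt R/|x|)^{2\lfloor T\rfloor}$. The function $\chi$ is even, has type $o(T)$, and satisfies $0\le\chi\le1$. Also $1-\chi$ is uniformly negligible on $[-2,2]$, and $(1+x^2)\chi$ is uniformly negligible for $|x|\ge R$. If $R\le N$, the $2N$-periodization of $\chi$ is at most one.

***Proof of Proposition 1:*** a) Suppose that $a>\gamma_\sigma$. Put

$$J(z)\triangleq\sum_{m\ge0}F(z+1+2m),\qquad P(z)\triangleq J(z)+J(-z)-1=F_c(z+1)-1.$$

By the Phragmén–Lindelöf theorem, $(1+|z|^2)|F(z)|\le e^{CT+(T+o(T))|y|}$. So $J$ and $P$ are entire and, along a subsequence, have logarithmic limits.

The integral of $|J|$ over any unit interval in $[\beta,\infty)$ is at most $\int_B|F-D|$. So is the integral of $|P|$ over $[\beta,2-\beta]$. Let $r,s$ be logarithmic limits of $V=J'$ and $Q=P'$. By (21),

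$$r\le-a\ \text{ on }[\beta,\infty),\qquad s\le-a\ \text{ on }[\beta,2-\beta],\qquad s\le-\lambda_\sigma\ \text{ on }\mathbb R.$$

In view of (9), Lemma 3a) applies to $r+\gamma_\sigma$ and $s+\gamma_\sigma$. It gives $\max_{[0,\beta]}r<0$, and hence $J(0)-J(\beta)\to0$. But (21) also gives $J(\beta)\to0$ and $2J(0)-1=P(0)\to0$. This is a contradiction.

b) A logarithmic limit $g$ of $F'$ is at most $-a$ on $B$, so $g\le U_\infty-a$. Since $F(1-\beta)\to1$ and $F(1+\beta)\to0$, we have $g\ge0$ somewhere on $[1-\beta,1+\beta]$. Hence $a\le\gamma_\infty$. ■

***Proof of Proposition 2:*** a) Normalize $\max_{\mathbb R}|Q|=1$. By Lemma 2e), $Q$ has type at most $T-\pi$. Thus $Q(i\tau)/A(i\tau)$ and its derivative are $O(Te^{-\pi|\tau|})$. It follows that $Y=O(T)$ uniformly, and that $|V(z)|\le CTe^{T(|y|+\beta)}$.

Let $r,s$ be logarithmic limits of $V,Q$. The normalization gives $s\not\equiv-\infty$. The nodes $\pm x_{1,k}+2\mathbb Z$ supply the Riesz measure of $p$ on $\Sigma$. The nodes $x_{2,k}$ and the zeros of $A$ supply that of $v$ on $[\beta,\infty)$. So Lemma 3b) applies. After multiplying $V$ and $Q$ by $e^{-MT}$, we have

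$$r=v\quad(x\ge0),\qquad s\le p. \tag{22}$$

We claim that $V$ has no zero in $(0,\beta)$. Suppose that $Y$ vanishes at $n$ distinct positive points $\xi_k$. By (11) and partial fractions, $\Pi(\cosh\pi\tau)$ is orthogonal on $(0,\infty)$ to all polynomials in $\tau^2$ of degree less than $n$, with the positive weight

$$\frac{\tau\sinh\pi\tau}{A(i\tau)\prod_k(\xi_k^2+\tau^2)}.$$

So $\Pi$ changes sign at least $n$ times on $(1,\infty)$. It already has $n_1$ zeros in $(-1,1)$, so $n\le n_2$. The nodes $x_{2,k}$ are therefore the only positive zeros of $Y$. Since $A>0$ on $(0,\beta)$, the claim follows.

By (21) and (22), it follows that

$$\Big|\int_0^\beta V\Big|=e^{\gamma_\sigma T+o(T)}. \tag{23}$$

Likewise, $|Q|\le e^{\kappa_\sigma T+o(T)}$ on $\mathbb R$ and $|Q|\le e^{o(T)}$ on $[\beta,2-\beta]$. Let $R\to\infty$ so slowly that $|V|\le e^{o(T)}$ on $[\beta,2R+2]$.

Since $Q$ has mean zero, (9) shows that $F_0$ is even. It is at most $e^{o(T)}$ in modulus for $1+\beta\le|x|\le2R+1$. Its derivative is $V(1+x)-V(1-x)+Q(1-x)$, so $|F_0-F_0(0)|\le e^{o(T)}$ on the passband.

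For $|x|\le1$, let

$$S(x)\triangleq\sum_{|m|\le R}F_0(x+2m)=\int_{x-2R-1}^{x+2R+1}V.$$

By (9), $|S'|\le e^{\kappa_\sigma T+o(T)}$. With errors at most $e^{o(T)}$, we have

$$S(1)=2\int_0^\beta V,\qquad S(0)=F_0(0),\qquad S=(\chi F_0)_c\ \text{ on }[-1,1].$$

Since $\gamma_\sigma>\kappa_\sigma$, (23) gives $|F_0(0)|=e^{\gamma_\sigma T+o(T)}$. Division by $F_0(0)$ yields (13).

b) By [9, Lemma 3.2], there are entire functions $F_n$ of type at most $n$, bounded on $\mathbb R$, with $\sup_B|F_n-D|\le Cn^{-1/2}e^{-\gamma_\infty n}$. We may take them real and even. The maximum principle gives

$$|F_{n+1}-F_n|\le Ce^{-\gamma_\infty n+(n+1)U_\infty}=O(1)\quad\text{on }\mathbb R.$$

So $\sup_{\mathbb R}|F_n|=O(n)$. Take $F=\chi F_{\lfloor T\rfloor}$. ■

***Proof of Theorems 1 and 2:***

*The curve.* For $\sigma,\sigma'\in(0,1)$, Propositions 1a) and 2a) show that $\lambda_{\sigma'}\ge\lambda_\sigma$ implies $\gamma_{\sigma'}\le\gamma_\sigma$. By Lemma 1b), $\lambda_\sigma<\beta$ for small $\sigma>0$. So $\lambda_{\sigma'}\ge\beta$ would force $\gamma_{\sigma'}\le\beta$, which is false. Hence $0<\lambda_\sigma<\beta$ on $(0,1)$.

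The compact curve $(\lambda_\sigma,\gamma_\sigma)$ is therefore the graph of a nonincreasing function $\Gamma_c$ on $[0,\beta]$, which is necessarily continuous. The quantity $\Gamma_c(\lambda)-\lambda$ decreases strictly from $\gamma_*$ to $0$. This gives the assertion about $\Gamma$.

It remains to prove (8), since (7) is the case $\lambda=\infty$. It suffices to argue along subsequences.

*Lower bound on the error.* Suppose that $\delta\le e^{-aT}$ with $a>\max[\Gamma(\kappa),\Gamma_c(\lambda)]$.

We first bound $\|H\|\triangleq\max_{\mathbb R}|H|$. Seen from any point $x+i$, the periodically repeated passband and stopband have harmonic measure at least some fixed $\omega_0>0$. The Poisson integral of $|H|$ over them is bounded. Hence

$$\ln|H(x+i)|\le T+C+(1-\omega_0)\ln^+\|H\|.$$

Since $\|H\|\le e^T\sup_x|H(x+i)|$, we obtain $\|H\|\le e^{CT}$.

Thus $F\triangleq\chi H$, with $R\le N$, is a local family. Let $\tilde\chi$ be the $2N$-periodization of $\chi$. Then $H_c-F_c$ is the composite response of $(1-\tilde\chi)H$. Up to negligible terms, Hölder's inequality gives

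$$\int_B|F-D|\le2R\delta,\qquad\int_0^2|1-F_c|\le2\eta+(2N)^{1-1/q}\delta.$$

Proposition 1b) gives $a\le\gamma_\infty$. So $\Gamma(\kappa)<\gamma_\infty$, and therefore $\kappa\le\Gamma(\kappa)<a$. Proposition 1a) and the continuity of $\Gamma_c$ then give

$$a\le\max[\Gamma_c(\lambda),\Gamma_c(a-\kappa)].$$

If $\kappa<\gamma_*$, then $\Gamma_c(a-\kappa)\le\Gamma_c(\Gamma(\kappa)-\kappa)=\Gamma(\kappa)$. If $\kappa\ge\gamma_*$, then $\Gamma_c(a-\kappa)\le\gamma_*\le\Gamma(\kappa)$. Either case contradicts the choice of $a$.

*Upper bound on the error.* Apply Proposition 2 with $(1-\epsilon)T$ in place of $T$. For large $T$, the function (14) has period $2N$ and type at most $T$, so it has the form (1). Its composite response is exactly one. If $(a,\lambda')$ are the exponents in (13), its error is at most

$$e^{o(T)}\big[e^{-(1-\epsilon)aT}+N^{-(1-1/q)}e^{-(1-\epsilon)\lambda'T}\big].$$

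Letting $\epsilon\to0$, the optimal exponent is at least $\min(a,\kappa+\lambda')$. This gives $\Gamma(\kappa)$ with the following choices:

- for $0<\kappa<\gamma_*$, case a) with $\kappa_\sigma=\kappa$;
- for $\kappa=0$, case a) with $\sigma\to0$;
- for $\kappa\ge\gamma_*$, case b).

If $0<\lambda<\beta$, we may instead omit the last term of (14) and choose $\sigma$ with $(1-\epsilon)\lambda_\sigma>\lambda$. The composite response is then $F_c$, which meets the tolerance for large $T$. Letting $\epsilon\to0$ and $\lambda_\sigma\to\lambda$ gives the exponent $\Gamma_c(\lambda)$. For $\lambda\ge\beta$ we have $\Gamma_c(\lambda)\le\Gamma(\kappa)$, and nothing more is needed. ■

***Proof of Theorem 3:*** Choose $R$ with $2R+2\le N$, and let $T'$ be $T$ minus the type of $\chi$. The function $\chi(x)\cos(T'\sqrt{x^2-\beta^2})$ has integral $e^{\beta T+o(T)}$ over $[-\beta,\beta]$. The integral of its modulus over the rest of the line is at most $R$. Its $2N$-periodization, normalized to unit integral, is an admissible $W$. Hence the AOW satisfies

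$$\delta_{\rm AOW}\le2\hat\delta_w\le e^{-\beta T+o(T)}.$$

Conversely, let $H$ be the AOW prototype. As in the preceding proof, $F=\chi H$ is a local family. Since $J_w(-x)=1-J_w(x)$, telescoping gives

$$\sum_{|m|\le R}H(x+2m)=1+O(\hat\delta_w)\qquad(|x|\le1).$$

So $|1-F_c|=O(R\hat\delta_w)$, up to a negligible term. Proposition 1a) therefore applies for every $\sigma\in(0,1)$. Letting $\sigma\to0$ gives $\delta_{\rm AOW}\ge e^{-\beta T-o(T)}$. With Theorem 1 this gives the formula for $\theta$, and Lemma 1 gives $\theta>0$.

To bound $\theta$, first let $\kappa=\kappa_\sigma<\gamma_*$. The function $r$ in (22) vanishes on $[\beta,\infty)$. By (9), it is at most $\kappa$ on $(-\infty,-\beta]$. In the complement of these two rays, each has harmonic measure $1/2$ at the origin. The maximum principle for $r-v_0$ gives

$$\Gamma(\kappa)=r(0)\le\beta+\kappa/2.$$

For $\kappa\ge\gamma_*$, Lemma 1c) gives $\Gamma(\kappa)\le\min(\kappa,2\beta)\le\beta+\kappa/2$. Thus $\theta\le1/2$ in all cases. Finally, at $\kappa=\gamma_\infty$ we have $\theta=1-\beta/\gamma_\infty$, which tends to $1/2$ as $\beta\to1$. ■

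## References

[1] A. Dembo and D. Malah, "The design of optimal uniform filter banks with specified composite response," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-35, no. 6, June 1987.

[2] J. K. Liang, R. J. P. de Figueiredo, and F. C. Lu, "Design of optimal Nyquist, partial response, Nth band, and nonuniform tap spacing FIR digital filters using linear programming techniques," *IEEE Trans. Circuits Syst.*, vol. CAS-32, Apr. 1985.

[3] F. Mintzer, "On half-band, third-band, and Nth band FIR filters and their design," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-30, pp. 734–738, 1982.

[4] B. Farhang-Boroujeny, "A square-root Nyquist (M) filter design for digital communication systems," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[5] W. H. J. Fuchs, "On Chebyshev approximation on sets with several components," in *Aspects of Contemporary Complex Analysis*. London: Academic, 1980.

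[6] J. Shen and G. Strang, "The asymptotics of optimal (equiripple) filters," *IEEE Trans. Signal Processing*, vol. 47, pp. 1087–1098, 1999.

[7] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn x by polynomials and entire functions," *J. Anal. Math.*, vol. 101, pp. 313–324, 2007.

[8] A. Eremenko and P. Yuditskii, "Polynomials of the best uniform approximation to sgn(x) on two intervals," *J. Anal. Math.*, vol. 114, pp. 285–315, 2011.

[9] L. Chen and H. Zhang, "Optimal sampling windows for bandlimited signals," arXiv:2612.42139.

[10] A. Eremenko and M. Sodin, "The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory," *St. Petersburg Math. J.*, vol. 3, 1992.

[11] G. J. van der Maas, "A simplified calculation for Dolph–Tchebycheff arrays," *J. Appl. Phys.*, vol. 25, pp. 121–124, 1954.

[12] E. M. Nikishin, "On simultaneous Padé approximants," *Math. USSR Sb.*, vol. 41, pp. 409–425, 1982.

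[13] U. Fidalgo Prieto, A. López García, G. López Lagomasino, and V. N. Sorokin, "Mixed type multiple orthogonal polynomials for two Nikishin systems," arXiv:0812.1219.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge: Cambridge Univ. Press, 1995.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer, 1983.
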